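# Overshooting the Gaussian Process Posterior with Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale Gaussian process (GP) regression relies on iterative linear solvers, which are usually stopped before they converge. We ask how bad the resulting prediction can be. For preconditioned conjugate gradients (PCG), we prove that the test error rises to a positive power of the sample size $n$, even in exact arithmetic and with data drawn from the model. If the kernel eigenvalues decay like $i^{-\beta}$, this happens for every Nyström-type preconditioner of rank polynomially below $n^{2/(3\beta-1)}$, and this threshold is sharp. For regularly spaced eigenvalues, we determine the test error of unpreconditioned conjugate gradients up to constants at most iterations. For Brownian motion it is $\min\{t^3,n^2/t^9\}$ at iteration $t$, with a peak of order $\sqrt n$. At the peak, the iterates have already converged along the top spectral basis functions. In contrast, the expected error of sketch-and-project is nonincreasing at every test point.

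## 1 Introduction

The posterior mean of a Gaussian process with $n$ observations is determined by a linear system $(K+\lambda I)w=y$. At large scale, the standard solver is PCG with a low-rank preconditioner (Gardner et al., 2018; Frangella et al., 2023). Each iteration reads the whole kernel matrix, so often only a few dozen are affordable.

Rathore et al. (2025) propose sketch-and-project (SAP; Gower and Richtárik, 2015) as an alternative. They prove that it converges quickly along the top spectral basis functions, and use this to account for its test error. Their experiments also contain a number that slow convergence does not explain. On the houseelec dataset, with standardized targets, PCG ends with a test RMSE of 1.278. Its starting point, the zero predictor, has RMSE about 1.

Early increases in the error of conjugate gradients (CG) have been reported before, in GP regression (Lin et al., 2023) and in data assimilation (El Akkraoui and Gauthier, 2010). To our knowledge, their size as a function of $n$ has not been studied. We therefore ask: *how far can a solver overshoot the posterior mean, and how much preconditioning prevents it?*

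We make four contributions.

1. We prove that the test error of PCG rises to a power of $n$ for Matérn and RBF kernels. Under polynomial spectral decay, we determine the preconditioner rank needed to prevent this.
2. Under a spacing condition on the eigenvalues, we give matching upper and lower bounds on the learning curve of CG, covering its rise and its descent.
3. We show that CG has converged along the top-$\ell$ subspace, for $\ell$ up to a power of $n$, by the time it peaks. Subspace convergence alone therefore does not guarantee good predictions.
4. We identify a property that separates the two solvers: under the GP model, SAP has monotone expected error at every test point.

## 2 GP Regression and Iterative Solvers

### 2.1 Model and test error

Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from a distribution $\rho$. Write $K=k(X,X)$ and $K_\lambda=K+\lambda I$, where the likelihood variance $\lambda>0$ is fixed. The observations follow the GP model, so $y\sim\mathcal N(0,K_\lambda)$ given $X$.

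The posterior mean is $m_n=k(\cdot,X)w_\star$, where $w_\star=K_\lambda^{-1}y$. The *excess test error* of a weight vector $w$ is
$$\mathrm{Err}(w)=\|k(\cdot,X)w-m_n\|_{L^2(\rho)}^2 .$$
Given the data, this is exactly the amount by which the expected squared test error of $k(\cdot,X)w$ exceeds that of $m_n$. The zero predictor has $\mathbb E\,\mathrm{Err}(0)\le1$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator of $k$ on $L^2(\rho)$. We use two conditions.

- **(A1)** $\mu_i\asymp i^{-\beta}$ for some $\beta>1$.
- **(A2)** $\mu_i-\mu_{i+1}\le C\mu_i/i$ for all $i$.

A Matérn-$\nu$ kernel on $[0,1]^d$, with an input density bounded above and below, satisfies (A1) with $\beta=1+2\nu/d$. With uniform inputs, both conditions hold for Brownian motion on $[0,1]$ ($\beta=2$) and for Matérn kernels on the circle.

Constants $c,C>0$ may change from line to line. They may depend on $k,\rho,\lambda$ and on parameters declared fixed, but not on $n$.

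### 2.2 Low-rank preconditioning

**Definition (Rank-$r$ preconditioner).** A rank-$r$ preconditioner is a positive multiple of $\hat K+\lambda I$, where $0\preceq\hat K\preceq K$, $\operatorname{rank}\hat K\le r$, and $\hat K$ is independent of $y$ given $X$.

This covers pivoted Cholesky, Nyström approximation with any label-independent landmarks or sketch, and truncated eigendecomposition. It also covers the preconditioner of Frangella et al. (2023). For a Nyström approximation $U\hat\Lambda U^T$ with smallest retained eigenvalue $\hat\lambda_r$, theirs corresponds to $\hat K=\frac{\lambda}{\hat\lambda_r+\lambda}U(\hat\Lambda-\hat\lambda_rI)U^T$.

The case $r=0$ is plain CG. All solvers start from $w_0=0$ and run in exact arithmetic. We write $\hat m_t=k(\cdot,X)w_t$.

## 3 Conjugate Gradients for GP Inference

CG minimizes the error in the $K_\lambda$-norm, which is initially dominated by the roughly $n$ directions that carry only noise. Fitting those directions requires weights close to $y/\lambda$. A signal direction that CG cannot yet distinguish from noise receives the same treatment. If its eigenvalue is $z\gg\lambda$, the prediction along it is then too large by a factor of about $z/\lambda$. The theorems below quantify this effect, and Appendix B contains their proofs.

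### 3.1 Overshoot under every low-rank preconditioner

**Theorem 1.** Let $w_t$ be the PCG iterates for a rank-$r$ preconditioner. Each of the following holds with probability tending to one as $n\to\infty$.

**(a)** Under (A1), if $r\le n^{2/(3\beta-1)}/\log n$, then
$$\max_t\mathrm{Err}(w_t)\ \ge\ c\,\min\Big\{n^{\frac{\beta-1}{2\beta-1}},\ \frac{n^2}{r^{3\beta-1}}\Big\}.$$

**(b)** Under (A1), if $n^{1/(2\beta-1)}\le r\le n^{2/(3\beta-1)}$ and $\hat K$ is the rank-$r$ truncated eigendecomposition of $K$, then
$$\max_t\mathrm{Err}(w_t)\ \le\ C\Big(\frac{n^2}{r^{3\beta-1}}+\log n\Big).$$

**(c)** Suppose the $\mu_i$ are positive, decay faster than every power of $i$, and satisfy $\log\mu_{i+1}/\log\mu_i\to1$. Then, for fixed $r$ and $\epsilon>0$,
$$\max_t\mathrm{Err}(w_t)\ge n^{1/2-\epsilon}.$$

Parts (a) and (b) match when $n^{1/(2\beta-1)}\le r\le n^{2/(3\beta-1)}/\log n$. They identify $n^{2/(3\beta-1)}$ as the rank at which polynomial overshoot first becomes avoidable. For a Matérn-3/2 kernel in nine dimensions, this rank is $n^{2/3}$. Part (c) applies to the RBF kernel with Gaussian inputs in any fixed dimension.

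### 3.2 The learning curve of CG

With regularly spaced eigenvalues, we can also say when the overshoot occurs and how long it lasts. Define
$$\Psi_n(T)=T\cdot\min\big\{\tau^{1-1/\beta},\ n^2\,\tau^{1/\beta-3}\big\},\qquad \tau=T^{\beta+2}.$$

**Theorem 2.** Assume (A1) and (A2), and fix $\delta\in(0,1)$. Let $n$ be sufficiently large, and let $T$ be an integer with $\log n\le T\le(n/\log^2n)^{1/(\beta+2)}$. With probability at least $1-\delta$, plain CG satisfies
$$c\,\Psi_n(T)\ \le\ \mathrm{Err}(w_t)\ \le\ C\,\Psi_n(T)$$
for all but $\delta T$ of the iterations $t\in[T,2T)$. The lower bound also holds for PCG with any preconditioner of fixed rank.

Equating the two branches of $\Psi_n$ gives the peak of this curve.

**Corollary 3.** In Theorem 2, take $T=T_\star:=\lfloor n^{\beta/((\beta+2)(2\beta-1))}\rfloor$. With probability at least $1-\delta$, all but a $\delta$ fraction of the CG iterates in $[T_\star,2T_\star)$ satisfy
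$$\mathrm{Err}(w_t)\asymp n^{\frac{\beta^2+2\beta-2}{(\beta+2)(2\beta-1)}}.$$
The exponent exceeds $1/3$ for every $\beta>1$.

**Remark.** For Brownian motion, $\Psi_n(T)=\min\{T^3,n^2/T^9\}$. The curve climbs to $\sqrt n$ at iteration $n^{1/6}$, and returns to the level of the zero predictor only at iteration $n^{2/9}$. Between these times, a posterior approximation centered at the CG iterate, with variance at most the prior variance, is typically overconfident by an unbounded factor. This includes the CG version of computation-aware GPs (Wenger et al., 2022).

### 3.3 Convergence along the top-$\ell$ subspace

Let $\mathrm{proj}_\ell$ be the orthogonal projection in $\mathcal H$ onto the top $\ell$ spectral basis functions. These are the normalized functions $k(\cdot,X)v$, where $v$ ranges over the top $\ell$ eigenvectors of $K$.

**Theorem 4.** In the setting of Theorem 2, let $1\le\ell\le T$. With probability at least $1-\delta$, the following hold.

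**(a)** For all but $\delta T$ of the iterations $t\in[T,2T)$, plain CG satisfies
$$\|\mathrm{proj}_\ell(\hat m_t-m_n)\|_{\mathcal H}^2\le Cn^2e^{-cT/\ell}.$$

**(b)** Any minimizer $w$ of $\|y-Kw\|^2+\lambda w^TKw$ over $\operatorname{span}\{y,Ky,\dots,K^{T-1}y\}$ satisfies
$$\mathrm{Err}(w)\le C\,\tau^{-(1-1/\beta)}\log n.$$

Take $T=T_\star$ and $\ell\le T_\star/\log^2n$. Then most iterates have a top-$\ell$ error below every negative power of $n$ and a test error above $n^{1/3}$. By part (b), the same Krylov space contains a predictor whose excess error tends to zero. The overshoot is thus caused by the objective that CG minimizes over this space.

## 4 Sketch-and-Project for GP Inference

### 4.1 SAP does not overshoot

Let $I_{\mathcal B}$ select the coordinates in a block $\mathcal B$. Consider the iteration
$$w_{t+1}=w_t+I_{\mathcal B_t}^TH_tI_{\mathcal B_t}(y-K_\lambda w_t),\qquad 0\preceq H_t\preceq2(K_{\mathcal B_t\mathcal B_t}+\lambda I)^{-1}.$$
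Given $X$, the pairs $(\mathcal B_t,H_t)$ are assumed i.i.d. and independent of $y$. This includes exact SAP with any blocksize and sampling distribution. It also includes the Nyström-approximated step of Rathore et al. (2025), with its stepsize computed exactly and without acceleration.

**Proposition 5.** For every kernel with $k(x,x)\le 1$, every $X$ and every test point $x$, the quantity $\mathbb E[(\hat m_t(x)-m_n(x))^2\mid X]$ is nonincreasing in $t$. Moreover, for every $T$, with probability at least $1-\delta$,
$$\max_{t<T}\mathrm{Err}(w_t)\le2+4\log(T/\delta).$$
The same bound holds for all averages of these iterates.

The proposition is elementary. Together with Theorem 1, it gives a polynomial separation between SAP and PCG over any polynomial number of iterations.

### 4.2 Theory vs. practice

The PCG baseline of Rathore et al. (2025) uses block CG in single precision on real data. Our theorems concern one right-hand side, exact arithmetic and a correct model. They show that neither rounding nor misspecification is needed to produce an RMSE above that of the zero predictor, but they do not isolate the cause in that particular run.

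## 5 Conclusion

An unconverged PCG iterate can predict worse than the prior mean by a factor polynomial in $n$. Under polynomial spectral decay, preventing this by low-rank preconditioning requires polynomial rank. SAP does not have this defect, and minimizing the primal objective over the Krylov space also avoids it.

We have not determined the exact peak for small ranks without (A2), or the size of the error at the exceptional iterations in Theorem 2. Block CG and finite precision also remain open.

## References

- N. Amsel et al. (2026). Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394.
- G. Blanchard and N. Krämer (2016). Convergence rates of kernel conjugate gradient for random design regression. arXiv:1607.02387.
- L. Chen, Z. Liu, W. He and B. Dong (2026). Iteris: agentic research loops for computational mathematics. arXiv:2606.02484.
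- J. Cockayne, I. Ipsen, C. Oates and T. Reid (2021). Probabilistic iterative methods for linear systems. *JMLR* 22.
- J. Cullum and A. Greenbaum (1996). Relations between Galerkin and norm-minimizing iterative methods for solving linear systems. *SIAM J. Matrix Anal. Appl.* 17.
- A. El Akkraoui and P. Gauthier (2010). Convergence properties of the primal and dual forms of variational data assimilation. *Q. J. R. Meteorol. Soc.* 136.
- Z. Frangella, J. Tropp and M. Udell (2023). Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.* 44.
- J. Gardner et al. (2018). GPyTorch: blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*.
- R. Gower and P. Richtárik (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
- S. Gratton and J. Tshimanga (2009). An observation-space formulation of variational assimilation using a restricted preconditioned conjugate gradient algorithm. *Q. J. R. Meteorol. Soc.* 135.
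- M. Hanke (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.
- M. Hestenes and E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49.
- L. Hucker, M. Reiß and T. Stark (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.
- I. Kac and M. Krein (1974). On the spectral functions of the string. *Amer. Math. Soc. Transl.* 103.
- J. A. Lin et al. (2023). Sampling from Gaussian process posteriors using stochastic gradient descent. *NeurIPS*.
- H. Mhaskar and E. Saff (1985). Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1.
- P. Rathore, Z. Frangella, S. Garg, S. Fazliani, M. Dereziński and M. Udell (2025). Turbocharging Gaussian process inference with approximate sketch-and-project. arXiv:2505.13723.
- A. Rudi, R. Camoriano and L. Rosasco (2015). Less is more: Nyström computational regularization. *NeurIPS*.
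- B. Stankewitz and B. Szabó (2024). Contraction rates for conjugate gradient and Lanczos approximate posteriors in Gaussian process regression. arXiv:2406.12678.
- M. Velikanov and D. Yarotsky (2024). Tight convergence rate bounds for optimization under power law spectral conditions. *JMLR* 25.
- J. Wenger et al. (2022). Posterior and computational uncertainty in Gaussian processes. *NeurIPS*.

## Appendix A Related Work

### A.1 GP inference and kernel regression

The closest earlier work concerns the existence of the overshoot. Lin et al. (2023) observe it empirically. El Akkraoui and Gauthier (2010) relate the increase of the primal cost under dual CG to the dual residual, and recommend MINRES. Gratton and Tshimanga (2009) show how to compute the primal Krylov minimizer in observation space, so the algorithm in Theorem 4(b) is theirs. We add growth rates in $n$, matching upper bounds and the rank threshold.

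Stankewitz and Szabó (2024) prove optimal contraction for CG posteriors once the iteration count is large enough. Blanchard and Krämer (2016) and Hucker et al. (2025) obtain favorable guarantees for early-stopped CG applied to other objectives. Amsel et al. (2026) and Chen et al. (2026) compare CG with sketch-and-project in the energy norm, in which both methods are monotone.

### A.2 Conjugate gradients

Hestenes and Stiefel (1952) showed that suitably constructed systems can have arbitrary CG residual norms. Cullum and Greenbaum (1996) connect residual peaks to plateaus of minimal-residual methods, and the sum of reciprocal squared residuals used below comes from that connection. For $\lambda=0$, the iteration is the minimal error method, whose sensitivity to noise is discussed by Hanke (1995).

The time scale $T^{\beta+2}$ is known from energy bounds under power-law spectra; see Velikanov and Yarotsky (2024) and their references. We borrow from this literature the device of deflating large eigenvalues before applying a localized polynomial.

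The coordinates in Lemma 6 are those of a Stieltjes string (Kac and Krein, 1974). Lemma 8 uses a restricted-range argument in the spirit of Mhaskar and Saff (1985). The covariance recursion behind Proposition 5 is standard for linear iterative methods (Cockayne et al., 2021).

## Appendix B Proofs of the Main Results

### B.1 Overview of the analysis

We first reduce the test error to the CG residual. For Theorem 1, we expand the residuals of ridge regression in the basis of CG residuals. If all CG residuals were small, the normalized ridge path would be trapped near one point of a discrete set. The spectrum of the kernel forces it to move.

For Theorem 2, we bound two sums over the window $[T,2T)$. The sum of reciprocal squared residuals gives the lower bound, and the total decrease in energy gives the upper bound. Both estimates rest on a sampling inequality for polynomials.

We will use the following bound for independent standard normals $g_i$ and weights $0\le c_i\le\bar c$:
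$$\Pr\Big[\sum_ic_ig_i^2>2\sum_ic_i+4\bar c\,s\Big]\le e^{-s}.\tag{1}$$
It follows from $\mathbb Ee^{\theta g_i^2}\le e^{2\theta}$ for $0\le\theta\le1/4$.

### B.2 Residual peaks for positive-definite matrices

**Preliminaries and notation.** Let $A$ be positive definite with eigenvalues $a_1\ge\dots\ge a_n$, and let $b\ne0$. The CG iterate $v_t$ minimizes $\|v-A^{-1}b\|_A^2$ over $\mathcal K_t=\operatorname{span}\{b,\dots,A^{t-1}b\}$. Call the minimum $E_t$, and set
$$s_t=b-Av_t,\qquad e_t=E_t-E_{t+1}.$$
Let $D$ be the number of distinct eigenvalues along which $b$ has a nonzero component. We use the following standard facts (Hestenes and Stiefel, 1952).

- The space $\mathcal K_D$ is $A$-invariant, and $s_D=0$.
- For $t\le D$, the residuals $s_0,\dots,s_{t-1}$ form an orthogonal basis of $\mathcal K_t$.
- If $|t-j|\ge2$, then $s_t^TAs_j=0$.
- The steps $v_{t+1}-v_t$, $t<D$, form an $A$-orthogonal basis of $\mathcal K_D$, with squared $A$-norms $e_t>0$.

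For $z>0$, define
$$u_z=z(A+zI)^{-1}b,\qquad F(z)=b^Tu_z,\qquad B(z)=F(z)-\|u_z\|^2=z\,b^TA(A+zI)^{-2}b.$$
Project $u_z$ onto the eigenspaces with eigenvalue at most $z/4$, and separately onto those with eigenvalue at least $z$. Let $W(z)$ be the smaller of the two squared norms.

**Lemma 6 (Peak inequality).** For every $z>0$,
$$\max_t\|s_t\|^2\ \ge\ 10^{-4}\,\frac{F(z)^2\,W(z)}{B(z)^2}.$$

*Proof.* Let $R=\max_t\|s_t\|^2$, and let $\omega_t=\|s_t\|^{-2}$ for $t<D$. Give each $u\in\mathcal K_D$ the coordinates $\varphi_t=s_t^Tu$, with $\varphi_D=0$. Since $A(v_{t+1}-v_t)=s_t-s_{t+1}$, expanding in the two bases gives
$$u=\sum_{t<D}\omega_t\varphi_ts_t,\qquad u^TAu=\sum_{t<D}\frac{(\varphi_t-\varphi_{t+1})^2}{e_t}.$$
The vector $u_z\in\mathcal K_D$ is the unique minimizer of $z\|u-b\|^2+u^TAu$. In coordinates, this objective is
$$z\omega_0(\varphi_0-1/\omega_0)^2+z\sum_{1\le t<D}\omega_t\varphi_t^2+\sum_{t<D}\frac{(\varphi_t-\varphi_{t+1})^2}{e_t}.$$
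At the minimizer, $\varphi_0=F(z)>0$. Clipping all coordinates to $[0,\varphi_0]$ does not increase the objective, so $0\le\varphi_t\le F(z)$.

Summing the stationarity equations over $t<D$ gives
$$z\Big(\sum_t\omega_t\varphi_t-1\Big)+\frac{\varphi_{D-1}}{e_{D-1}}=0.$$
Hence $\sum_t\omega_t\varphi_t\le1$, and therefore
$$\sum_t\omega_t\varphi_t\,(F(z)-\varphi_t)\le F(z)-\|u_z\|^2=B(z).$$
Setting $d_t=\min\{\varphi_t,F(z)-\varphi_t\}$, we obtain $\sum_t\omega_td_t\le2B(z)/F(z)$.

For $S\subseteq\{0,\dots,D-1\}$, put $\pi_S=\sum_{t\in S}\omega_ts_t$. Distinct points $\pi_S$ are at distance at least $R^{-1/2}$. Let $\bar u_z=u_z/F(z)$ and choose $S=\{t:\varphi_t>F(z)/2\}$. Then
$$\|\bar u_z-\pi_S\|^2=\frac{\sum_t\omega_td_t^2}{F(z)^2}\le\frac{R\,(\sum_t\omega_td_t)^2}{F(z)^2}\le\frac{4R\,B(z)^2}{F(z)^4}.$$

Put $\eta=2B(z)/F(z)^2$. For $z'\in[z,2z]$, we have $F(z')\ge F(z)$ and $B(z')\le2B(z)$. So every such $\bar u_{z'}$ lies within $2\eta\sqrt R$ of some $\pi_S$. If $R<1/(4\eta)$, the closed balls of this radius around the points $\pi_S$ are disjoint, and the continuous path $z'\mapsto\bar u_{z'}$ stays in one of them. Consequently,
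$$R\ge\min\Big\{\frac1{4\eta},\ \frac{\|\bar u_z-\bar u_{2z}\|^2}{16\eta^2}\Big\}.\tag{2}$$

On the eigenspace for an eigenvalue $a$, the vector $\bar u_z-\bar u_{2z}$ equals $\big(1-\alpha\frac{a+z}{a+2z}\big)\bar u_z$, where $\alpha>0$ does not depend on $a$. The fraction is at most $5/9$ for $a\le z/4$, and at least $2/3$ for $a\ge z$. The factor in parentheses therefore has magnitude at least $1/11$ on the first range if $\alpha\le18/11$, and on the second range otherwise. Thus
$$\|\bar u_z-\bar u_{2z}\|^2\ge\frac{W(z)}{121\,F(z)^2}.$$
Finally, $W(z)\le B(z)$, because $z^2\le za$ for $a\ge z$. Both terms in (2) are therefore at least $F(z)^2W(z)/(7744\,B(z)^2)$. ∎

**Lemma 7 (Rayleigh quotients of residuals).** For $t<D$, let $\theta_t=s_t^TAs_t/\|s_t\|^2$. Then $\|s_t\|^2\le\theta_te_t$. For each $0\le m<n$, at most $2m$ indices satisfy $\theta_t>a_{m+1}$.

*Proof.* An exact line search from $v_t$ along $s_t$ stays in $\mathcal K_{t+1}$ and lowers the energy by $\|s_t\|^2/\theta_t$. This gives the first claim.

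Residuals whose indices have the same parity are both orthogonal and $A$-orthogonal. If $m+1$ of them had $\theta_t>a_{m+1}$, the Rayleigh quotient would exceed $a_{m+1}$ throughout their span. This contradicts the min-max principle. ∎

### B.3 A sampling inequality for polynomials

For an integer $m\ge1$, consider the Fejér polynomial
$$\kappa_m(u)=\Big(\frac{\sin(m\arcsin u)}{mu}\Big)^2 .$$
It is even, has degree $2m-2$, and has only real zeros. It satisfies $\kappa_m(0)=1$ and $0\le\kappa_m(u)\le\min\{1,(mu)^{-2}\}$ on $[-1,1]$.

**Lemma 8 (Sampling inequality).** Let $z>0$ and $J=240m$. For $j=1,\dots,J$, choose any $\xi_j\in I_j:=[j^2z,(j+1)^2z)$. Every polynomial $h$ of degree at most $m$ satisfies
$$\sup_{|\xi|\le z}\big(|h(\xi)|+z|h'(\xi)|\big)\le C\max_{j\le J}j^{-2}|h(\xi_j)|,$$
where $C$ is an absolute constant.

*Proof.* Rescale so that $z=1$, and assume $h\neq0$. Define
$$\Omega(u)=\kappa_m(u/J)\,(1-u^2/J^2)^{6m},\qquad\Phi(u)=h(u^2-2)\,\Omega(u).$$
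Both are even polynomials of degree at most $16m$. In this proof, $\|\cdot\|$ is the supremum norm on $[-J,J]$.

The polynomial $h(u^2-2)\kappa_m(u/J)$ has degree at most $4m$. By the extremal growth of Chebyshev polynomials, its supremum on $[-J,J]$ is at most $4^{4m}$ times its supremum on $[-J/2,J/2]$. The factor $1-u^2/J^2$ is at least $3/4$ on the smaller interval, and at most $1/4$ for $\sqrt3J/2\le|u|\le J$. On the latter range, therefore,
$$|\Phi(u)|\le4^{4m}3^{-6m}\|\Phi\|<\|\Phi\|.$$
So $\|\Phi\|$ is attained at some $u_0\in[0,\sqrt3J/2]$.

For $|u|\le0.9J$, Bernstein's inequality for polynomials gives
$$|\Phi'(u)|\le\frac{16m\|\Phi\|}{\sqrt{J^2-u^2}}\le\frac{\|\Phi\|}6 .$$
Since $\|\Omega\|=1$, it also gives $|\Omega'(u)|\le1/6$ there.

Let $j=\max\{1,\lfloor u_0\rfloor\}$ and $u_j=\sqrt{\xi_j+2}\in[j,j+2]$. Then $|u_j-u_0|\le3$ and $u_j\le0.9J$. It follows that
$$\|\Phi\|\le2|\Phi(u_j)|\le2\cdot240^2\,j^{-2}|h(\xi_j)|.$$
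On $[-2,2]$ we have $\Omega\ge2/3$. Hence $h(u^2-2)=\Phi(u)/\Omega(u)$ and its derivative in $u$ are bounded by $C\|\Phi\|$ there. Taking $u\in[1,\sqrt3]$ proves the lemma. ∎

### B.4 From residuals to test error

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, with $\lambda_i=0$ for $i>n$.

**Lemma 9 (Random design).** With probability tending to one, the following hold simultaneously for all $h\in\mathcal H$ and all $j\ge1$:
$$\big|\,\|h(X)\|-\sqrt n\,\|h\|_{L^2(\rho)}\big|\le C\sqrt{\log n}\,\|h\|_{\mathcal H},\tag{3}$$
$$\big|\sqrt{\lambda_j}-\sqrt{n\mu_j}\big|\le C\sqrt{\log n},\qquad\sum_{i>j}\lambda_i\le2n\sum_{i>j}\mu_i+2\log n.\tag{4}$$

*Proof.* Let $\Sigma$ and $\hat\Sigma$ be the population and empirical covariance operators on $\mathcal H$. We use the following consequence of the operator Bernstein inequality (Rudi et al., 2015, Proposition 8). For $0<s\le\mu_1$ and $\zeta=\log(4/(s\delta'))$, with probability at least $1-2\delta'$,
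$$\big\|(\Sigma+s)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+s)^{-1/2}\big\|\le C\Big(\frac\zeta{ns}+\sqrt{\frac\zeta{ns}}\Big).$$
Apply this with $\delta'=n^{-2}$ to every $s=2^{-i}\mu_1\ge(\log n)/n$, $i\ge0$.

Let $\|h\|_{\mathcal H}=1$. Put $\sigma=\sqrt n\|h\|_{L^2(\rho)}\le\sqrt{n\mu_1}$ and $\bar\sigma=\max\{\sigma,\sqrt{\log n}\}$. Choosing $s$ on the grid with $\bar\sigma^2\le ns\le2\bar\sigma^2$ gives
$$\big|\|h(X)\|^2-\sigma^2\big|\le C\bar\sigma\sqrt{\log n}.$$
If $\bar\sigma=\sigma$, divide by $\|h(X)\|+\sigma$. Otherwise, take square roots. Either way, (3) follows. The min-max formula for singular values then gives the first part of (4).

Let $Q$ project onto the top $j$ eigenfunctions of $\Sigma$. By Ky Fan's principle,
$$\sum_{i>j}\lambda_i\le\sum_{i=1}^n\|(I-Q)k(\cdot,x_i)\|_{\mathcal H}^2 .$$
The summands are independent, lie in $[0,1]$, and have mean $\sum_{i>j}\mu_i$. By the Chernoff bound, their sum exceeds twice its mean plus $2\log n$ with probability at most $n^{-2}$. A union bound over $j\le n$ finishes the proof. ∎

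In the rest of B.4 and in B.5–B.6, we condition on a design satisfying Lemma 9 and on the preconditioner. Under (A1), (4) gives a constant $C_0$ such that
$$\lambda_j\asymp nj^{-\beta}\quad\text{and}\quad\sum_{i>j}\lambda_i\le Cnj^{1-\beta}\qquad\text{whenever }nj^{-\beta}\ge C_0\log n.\tag{5}$$

Scaling a preconditioner does not change the iterates, so take $P=I+\hat K/\lambda$. Then $w_t=P^{-1/2}v_t$, where $v_t$ are the CG iterates for
$$A=P^{-1/2}K_\lambda P^{-1/2},\qquad b=P^{-1/2}y.$$
We use the notation of B.2 for this system. Since $b\sim\mathcal N(0,A)$, its coordinates in an eigenbasis of $A$ are $\sqrt{a_i}\,g_i$, with independent standard normal $g_i$. In particular, $E_0=\sum_ig_i^2$.

**Lemma 10 (Reduction to CG residuals).** We have $A=G+\lambda I$, where $G\succeq0$ has eigenvalues $\gamma_i$ satisfying $\lambda_{i+r}\le\gamma_i\le\lambda_i$. Moreover,
$$\Big|\sqrt{n\,\mathrm{Err}(w_t)}-\|y-K_\lambda w_t\|\Big|\le C\sqrt{E_t\log n}.\tag{6}$$
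Finally, $\|y-K_\lambda w_t\|\ge\|s_t\|$, with equality for plain CG.

*Proof.* Since $K_\lambda=\lambda P+K-\hat K$, we have $G=P^{-1/2}(K-\hat K)P^{-1/2}$. The bound $\gamma_i\le\lambda_i$ follows from $P\succeq I$ and $K-\hat K\preceq K$. The quadratic forms of $G$ and $K$ agree on $\ker\hat K$, which has codimension at most $r$. Interlacing then gives $\gamma_i\ge\lambda_{i+r}$.

Let $\Delta=w_\star-w_t$ and $h=k(\cdot,X)\Delta$, so that $E_t=\Delta^TK_\lambda\Delta$. Then
$$\|h\|_{\mathcal H}^2\le E_t,\qquad\|h(X)-(y-K_\lambda w_t)\|=\lambda\|\Delta\|\le\sqrt{\lambda E_t}.$$
Now (3) gives (6). The last claim follows from $y-K_\lambda w_t=P^{1/2}s_t$. ∎

Since $\operatorname{tr}K\le n$, we also have
$$\gamma_i\le2\qquad\text{for }i\ge n/2.\tag{7}$$

### B.5 Proof of Theorem 1

We apply Lemma 6 at a scale $z\to\infty$ that depends only on $X$. By (7), at least $n/2$ eigenvalues $a_i$ lie in $[\lambda,z/4]$. Thus, with probability tending to one,
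$$E_0\le2n,\qquad F(z)\ge cn,\qquad W(z)\ge\min\Big\{cn,\ \sum_{i:\,a_i\ge z}\frac{z^2g_i^2}{4a_i}\Big\}.\tag{8}$$
Using $a_i^2\le2\gamma_i^2+2\lambda^2$, we also have
$$B(z)=\sum_i\frac{za_i^2g_i^2}{(a_i+z)^2}\le2\sum_ig_i^2\Big(\min\{\lambda_i,z\}+\frac{\lambda^2}z\Big).\tag{9}$$

**Part (a).** Let $j=\max\{r,\lceil n^{1/(2\beta-1)}\rceil\}$ and $z=\lambda_{2j}$. For large $n$, we have $j\le n^{2/(3\beta-1)}/\log n$. So (5) applies, and $z\asymp nj^{-\beta}$.

For $j/2<i\le j$, Lemma 10 gives $z\le a_i\le Cz$. Since $jz\le Cn$, (8) yields $W(z)\ge cjz$ with probability tending to one.

By (5), $\sum_i\min\{\lambda_i,z\}\le Cjz$. Applying (1) to (9) with $s=j$ gives, with probability tending to one,
$$B(z)\le C(jz+n/z)\le Cn/z.$$
The last step uses $jz^2\asymp n^2j^{1-2\beta}\le n$. Lemma 6 now gives
$$\frac1n\max_t\|s_t\|^2\ge\frac{c\,jz^3}n\ge c\,n^2j^{1-3\beta}.$$
The right side is at least $c(\log n)^{3\beta-1}$, whereas $E_t\log n/n\le2\log n$. The error term in (6) is therefore negligible. Substituting the value of $j$ proves (a).

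**Part (b).** Here $P$, $A$ and $K$ commute. On the top $r$ eigenvectors of $K$, we have $A=\lambda I$. On the remaining ones, $P=I$ and $A=K_\lambda$.

For $t<D$, the residual polynomial of CG is $\prod_i(1-a/\vartheta_i)$, where the Ritz values $\vartheta_i$ are at least $\lambda$. Its value at $a=\lambda$ lies in $[0,1]$. The top $r$ directions therefore contribute at most $\|y\|^2$ to $\|y-K_\lambda w_t\|^2$. For $t\ge1$, the other directions contribute at most $(\lambda_{r+1}+\lambda)E_1$.

Comparing $v_1$ with $b/\lambda$, and using (1) and (5), gives
$$E_1\le\lambda^{-2}\sum_i\gamma_i^2g_i^2\le Cn^2r^{1-2\beta}$$
with probability tending to one. Here the nonzero $\gamma_i$ are among $\lambda_{r+1},\lambda_{r+2},\dots$. Markov's inequality gives $\|y\|^2\le n\log n$ with probability tending to one. Hence, for all $t$,
$$\|y-K_\lambda w_t\|^2\le n\log n+Cn^3r^{1-3\beta}.$$
Together with (6) and $E_t\le2n$, this proves (b).

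**Part (c).** Let $j$ be the largest index with $\mu_j\ge n^{-1/2}$, and let $z=\lambda_{j+r}$. The hypothesis on $\log\mu_i$ and (4) show that $z$ and $\lambda_j$ are both $n^{1/2+o(1)}$. Since $z\le a_j\le\lambda_j+\lambda$, the single term $i=j$ in (8) gives $W(z)\ge n^{1/2-o(1)}$ with probability tending to one.

Fix $\epsilon'>0$. Splitting the sum at index $\lceil n^{\epsilon'}\rceil$, and using (4) and the decay of $\mu_i$, gives
$$\sum_i\min\{\lambda_i,z\}\le n^{1/2+\epsilon'+o(1)}.$$
By (9) and Markov's inequality, $B(z)\le n^{1/2+2\epsilon'}$ with probability tending to one. Lemma 6 gives $\max_t\|s_t\|^2\ge n^{3/2-4\epsilon'-o(1)}$. Take $\epsilon'$ small and apply (6). ∎

### B.6 Proofs of Theorems 2 and 4

Let $r$ be fixed. For a small constant $\varepsilon\in(0,1)$ chosen in Step 1, set
$$z=\varepsilon n/\tau,\qquad N=(n/z)^{1/\beta},\qquad M=zN.$$
The following hold uniformly over the allowed range of $T$:
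$$z\ge\varepsilon\log^2n,\qquad M/n\to0,\qquad n\Psi_n(T)\asymp T\min\{n^2/M,\ z^2M\}.\tag{10}$$

Let $\mathsf m=\sum_ia_ig_i^2\,\delta_{\gamma_i}$ be the spectral measure of $b$ for $G$, so that $\|h(G)b\|^2=\int h^2\,d\mathsf m$. For $t<D$, we have $s_t=q_t(G)b$, where $q_t$ has degree $t$ and $q_t(-\lambda)=1$. The polynomial $q_t$ is orthogonal in $L^2(\mathsf m)$ to all polynomials of lower degree.

**Step 1: Counting eigenvalues.** Use the cells $I_j$ of Lemma 8 with $m=2T$, so that $J=480T$. Let $n_j$ be the number of $\gamma_i$ in $I_j$. We claim that
$$n_j\ge\max\{3,\ cNj^{-1-2/\beta}\}\qquad\text{for }1\le j\le J.\tag{11}$$

Put $\sigma_i=\sqrt{n\mu_i}$, and consider the interval $[(j+\frac14)\sqrt z,\ (j+\frac34)\sqrt z]$. It lies in $(0,\sigma_1)$, because $J^2z=o(n)$. If a gap $[\sigma_{i+1},\sigma_i]$ meets this interval, then (A1) gives $\sigma_i\asymp j\sqrt z$ and $i\asymp Nj^{-2/\beta}$. By (A2), the gap has length at most
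$$C\sigma_i/i\le C\sqrt z\,j^{1+2/\beta}/N.$$
The interval therefore contains at least $c'Nj^{-1-2/\beta}-1$ of the $\sigma_i$, where $c'$ does not depend on $\varepsilon$.

By (4) and $z/\log n\to\infty$, the corresponding $\lambda_i$ lie in $I_j$. By Lemma 10, passing to the $\gamma_i$ loses at most $r$ of them. Finally, $NJ^{-1-2/\beta}=\varepsilon^{-1/\beta}480^{-1-2/\beta}$, so (11) holds once $\varepsilon$ is small enough. In particular, $D\ge480T$ almost surely.

**Step 2: A good event.** We have $\mathsf m(I_j)\ge j^2z\sum_{\gamma_i\in I_j}g_i^2$. The reciprocal of a $\chi^2$ variable with $n_j\ge3$ degrees of freedom has mean $1/(n_j-2)\le3/n_j$. Hence (11) gives
$$\mathbb E\sum_{j\le J}\frac{j^{-4}}{\mathsf m(I_j)}\le\frac CM\sum_{j\ge1}j^{2/\beta-5}\le\frac CM.$$
Also, $\sum_i\min\{\gamma_i,z\}\le CM$, by (5) at index $\lceil N\rceil$.

By Markov's inequality, (7) and the law of large numbers, the following all hold with probability at least $1-\delta/2$:
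$$E_0+\mathsf m(\mathbb R)\le Cn,\qquad\mathsf m([0,2])\ge cn,\qquad\sum_ig_i^2\min\{\gamma_i,z\}\le CM,\qquad\max_{j\le J}\frac{j^{-4}}{\mathsf m(I_j)}\le\frac CM.\tag{12}$$
We work on this event from now on. Since $\lambda\le z$, the third bound implies
$$\int\min\{\xi/z,\ z/\xi\}\,d\mathsf m(\xi)\le CM.\tag{13}$$

Given $h$ of degree at most $2T$, let $\xi_j$ minimize $|h|$ over the support of $\mathsf m$ in $I_j$. Lemma 8 and the last bound in (12) give
$$\sup_{|\xi|\le z}\big(|h(\xi)|+z|h'(\xi)|\big)^2\le\frac CM\int_{\xi\ge z}h^2\,d\mathsf m.\tag{14}$$

**Step 3: A localized polynomial.** Let $m=\lfloor T/2\rfloor$. By (5), we can choose $L\asymp nT^{-\beta}$ with $L\ge\gamma_{m+1}$. Define
$$p(\xi)=\kappa_m\big(\sqrt{\xi/L}\big)\prod_{i:\,\gamma_i>L}(1-\xi/\gamma_i).$$
This polynomial has degree at most $T-1$ and satisfies $p(0)=1$. All its zeros are positive, so $p(-\lambda)\ge1$. On $[0,L]$ and on the support of $\mathsf m$,
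$$0\le p(\xi)\le\min\{1,Cz/\xi\}.\tag{15}$$
Markov's inequality for polynomials gives $|p'|\le2T^2/L\le C/z$ on $[0,L]$. Thus $p\ge1/2$ on $[0,2]$ for large $n$.

The polynomial $q(\xi)=-\xi p(\xi)/(\lambda p(-\lambda))$ has degree at most $T$ and satisfies $q(-\lambda)=1$. By the optimality of CG, (13) and (15),
$$E_T\le\int\frac{q^2}{\xi+\lambda}\,d\mathsf m\le\frac1{\lambda^2}\int\xi p^2\,d\mathsf m\le CzM.\tag{16}$$

**Step 4: Lower bound on the residuals.** Define
$$S=\sum_{T\le t<2T}\|s_t\|^{-2},\qquad h=\sum_{T\le t<2T}\|s_t\|^{-2}q_t.$$
Then $h(-\lambda)=S$. Orthogonality gives $\int h^2\,d\mathsf m=S$ and $\int hp\,d\mathsf m=0$. By (14), $z|h'|\le C\sqrt{S/M}$ on $[-z,z]$. Therefore
$$|h(0)|\int_{\xi<z}p\,d\mathsf m\ \le\ \int_{\xi<z}|h-h(0)|\,p\,d\mathsf m+\int_{\xi\ge z}|h|\,p\,d\mathsf m\ \le\ C\sqrt{SM}.$$
For the first integral on the right we used the derivative bound and (13). For the second we used Cauchy–Schwarz, (15) and (13).

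The integral on the left is at least $\frac12\mathsf m([0,2])\ge cn$. Applying the derivative bound on $[-\lambda,0]$ now gives
$$S=h(-\lambda)\le\frac{C\sqrt{SM}}n+\frac Cz\sqrt{\frac SM}.$$
By (10), it follows that
$$S\le C\Big(\frac M{n^2}+\frac1{z^2M}\Big)\le\frac{CT}{n\Psi_n(T)}.$$
So all but $\delta T/3$ indices in $[T,2T)$ satisfy $\|s_t\|^2\ge c\,n\Psi_n(T)$.

**Step 5: Upper bound on the residuals.** Now let $h$ be the polynomial of degree below $2T$ with $v_{2T}=h(G)b$, and let $Y=E_0-E_{2T}$. Since $s_{2T}\perp v_{2T}$,
$$Y=\int h\,d\mathsf m=\int(\xi+\lambda)h^2\,d\mathsf m.$$
Thus $\int_{\xi\ge z}h^2\,d\mathsf m\le Y/z$, and (14) gives $|h|\le C\sqrt{Y/(zM)}$ on $[0,z]$. Splitting $\int h\,d\mathsf m$ at $z$ and using Cauchy–Schwarz,
$$Y\le Cn\sqrt{\frac Y{zM}}+\sqrt Y\Big(\int_{\xi\ge z}\frac{d\mathsf m}\xi\Big)^{1/2}\le C(n+M)\sqrt{\frac Y{zM}}.$$
The last step uses (13). Hence $Y\le Cn^2/(zM)$. Combining this with (16) and (10),
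$$\sum_{T\le t<2T}e_t\le\min\{Y,E_T\}\le\frac{C\,n\Psi_n(T)}{Tz}.$$
So $e_t\le Cn\Psi_n(T)/(T^2z)$ for all but $\delta T/3$ indices in the window.

Apply Lemma 7 with $m=\lfloor\delta T/6\rfloor$. By (5), all but another $\delta T/3$ indices satisfy $\theta_t\le CnT^{-\beta}\le CT^2z$. For the remaining indices,
$$\|s_t\|^2\le\theta_te_t\le C\,n\Psi_n(T).$$

**Completing the proof of Theorem 2.** For $t\ge T$, (12) and (16) give $E_t\le C\min\{n,zM\}$. By (10) and $T\ge\log n$,
$$\frac{E_t\log n}{n\Psi_n(T)}\le C\max\Big\{\frac Mn,\frac1z\Big\}\to0.$$
Lemma 10 therefore turns Step 4 into the lower bound on $\mathrm{Err}(w_t)$ for every fixed $r$. For $r=0$, it turns Step 5 into the upper bound. At most $\delta T$ indices were discarded. Including the design event, the failure probability is at most $\delta$ for large $n$. ∎

**Proof of Theorem 4(a).** Take $r=0$ and work on the same event. Let $Q_\ell$ project onto the top $\ell$ eigenvectors of $K$. By (4) and (A1), there is an integer $m\le C\ell$ with $a_{m+1}\le a_\ell/5$. Call an index $t$ *exceptional* if $\theta_t>a_{m+1}$. By Lemma 7, there are at most $2m$ such indices.

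Put $\bar s_t=s_t/\|s_t\|$ and $\alpha_t=\|Q_\ell\bar s_t\|\le1$. The three-term recurrence reads
$$A\bar s_t=\sum_{|j-t|\le1}(\bar s_j^TA\bar s_t)\,\bar s_j,\qquad|\bar s_j^TA\bar s_t|\le\sqrt{\theta_j\theta_t}.$$
If none of $t-1,t,t+1$ is exceptional, applying $Q_\ell$ gives
$$a_\ell\alpha_t\le a_{m+1}(\alpha_{t-1}+\alpha_t+\alpha_{t+1}).$$
Hence $\alpha_t\le\frac12\max\{\alpha_{t-1},\alpha_{t+1}\}$.

Let $R=\lfloor\delta T/(6m)\rfloor$. If $R\ge1$, at most $2m(2R+1)\le\delta T$ indices lie within distance $R$ of an exceptional one. For every other $t\in[T,2T)$, iterating the last inequality gives $\alpha_t\le2^{-R}$. The indices involved lie in $[0,3T)$, so they are below $D$. If $R=0$, the bound $\alpha_t\le2^{-R}$ is trivial. Finally,
$$\|\mathrm{proj}_\ell(\hat m_t-m_n)\|_{\mathcal H}^2=\|Q_\ell K^{1/2}K_\lambda^{-1}s_t\|^2\le\frac{\alpha_t^2\|s_t\|^2}{a_\ell}\le\frac{4^{-R}a_1E_0}{a_\ell}\le Cn^2e^{-cT/\ell}.\qquad∎$$

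**Proof of Theorem 4(b).** With $\Delta=w_\star-w$, the objective exceeds its unconstrained minimum by $\|K\Delta\|^2+\lambda\Delta^TK\Delta$. The Krylov space contains a vector whose residual is $p(K)y/p(-\lambda)$. For that vector, (15) and (12) bound the excess by
$$\sum_ig_i^2\lambda_i\,p(\lambda_i)^2\le CM.$$
The minimizer does at least as well. By (3), it satisfies
$$n\,\mathrm{Err}(w)\le2\|K\Delta\|^2+C(\log n)\,\Delta^TK\Delta\le CM\log n.$$
Since $M/n\asymp\tau^{-(1-1/\beta)}$, the claim follows. ∎

### B.7 Proof of Proposition 5

Condition on $X$, and let $\Delta_t=K_\lambda^{1/2}(w_\star-w_t)$. Then $\Delta_0\sim\mathcal N(0,I)$ and
$$\Delta_{t+1}=(I-\Pi_t)\Delta_t,\qquad\Pi_t=K_\lambda^{1/2}I_{\mathcal B_t}^TH_tI_{\mathcal B_t}K_\lambda^{1/2}.$$
The matrix $\Pi_t$ lies between zero and twice an orthogonal projection, so $\|I-\Pi_t\|\le1$.

The map $\mathcal T(Z)=\mathbb E[(I-\Pi_0)Z(I-\Pi_0)]$ preserves the semidefinite order and satisfies $\mathcal T(I)\preceq I$. Therefore $\mathbb E\,\Delta_t\Delta_t^T=\mathcal T^t(I)$ is nonincreasing in that order. With $c_x=K_\lambda^{-1/2}k(X,x)$, we have $m_n(x)-\hat m_t(x)=c_x^T\Delta_t$. This proves the first claim.

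The posterior variance is nonnegative, so $\|c_x\|^2\le k(x,x)\le1$. Given all pairs $(\mathcal B_t,H_t)$, the vector $\Delta_t$ is a fixed contraction applied to $\Delta_0$. Hence $\mathrm{Err}(w_t)$ is a positive-semidefinite quadratic form in $\Delta_0$ with trace at most one. Apply (1) with $s=\log(T/\delta)$ and take a union bound over $t<T$. The claim for averages follows from the convexity of $\mathrm{Err}$. ∎
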